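# Optimal Barrier Smoothing for Constrained Bilevel Optimization and the Barrier Parameter of $\ell_p$ Balls

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how smooth a constrained bilevel problem can be made at a prescribed bias $\delta$. The objectives have bounded, Lipschitz Hessians, the upper objective is Lipschitz in the lower variable, and the lower objective is strongly convex on a fixed convex body with a $\nu$-self-concordant barrier. The barrier response then has an $O(\sqrt\nu/\delta)$-Lipschitz Jacobian, and the barrier–penalty proxy of the outer objective has an $O(\sqrt\nu/\delta^2)$-Lipschitz Hessian. We prove that, in the worst case, no smoothing of any kind improves either order. For jointly convex coupled constraints with a calm lower value, the optimal worst-case order for the response is $\sqrt\nu/\delta^3$, with no Hoffman constant. We also characterize self-concordant barriers, among $C^3$ Legendre regularizers, by affine-invariant bias and smoothness bounds. Since every barrier produces a smoothing, obstructions to smoothing give lower bounds on barrier parameters. Together with a new barrier, this shows that the optimal parameter of the unit ball of $\ell_p^n$ is $\Theta(1+n|1-2/p|^3)$, uniformly in $n$ and $p$. The lower bound proves a conjecture of Bubeck, Cohen, Lee and Li.

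## 1 Introduction

In pricing, network design and hyperparameter selection, a leader anticipates the decision of a follower who is subject to constraints. The resulting problem is
$$
\min_{x\in\mathbb R^{d_x}}F(x):=f(x,y^\star(x)),\qquad y^\star(x):=\arg\min_{y\in Y}g(x,y). \tag{1}
$$
Even for quadratic objectives, the response $y^\star$ has kinks where constraints become active. A common remedy adds a barrier $\mu\phi$ to the lower objective. Hong and Grigas (2026) combine this with a penalty proxy and obtain a first-order method for the smoothed problem. Their analysis uses local Dikin constants at a fixed $\mu$.

Decreasing $\mu$ reduces the bias and increases the derivatives on which such methods rely. The bias also grows with the number of constraints. It is therefore natural to ask whether these costs come from the barrier or from the problem. Entropic regularization, random perturbation, or a construction tailored to the instance might do better.

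We show that none of them has a better worst-case order. The comparison is also useful in the other direction. Self-concordance is a nonconvex condition, which makes lower bounds for arbitrary barriers difficult. Its consequences for bias and smoothness are convex conditions, and these can be tested by averaging. This is how we determine the barrier parameter of the $\ell_p$ ball.

### 1.1 Our Contributions

- **Sharp bias–smoothness trade-offs.** For regular objectives with a strongly convex lower level (Assumption 1), we prove the following worst-case orders at small uniform bias $\delta$. The lower bounds apply to every smoothing, computable or not (Theorems 1–3).

| Object | Lipschitz constant of | Optimal order | Attained by |
|---|---|---|---|
| Response | Jacobian | $\sqrt\nu/\delta$ | barrier |
| Outer objective | Hessian | $\sqrt\nu/\delta^2$ | barrier–penalty proxy |
| Lower value | Hessian | $\sqrt{\nu/\delta}$ | extrapolated barrier value |
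| Response under jointly convex, calm coupling | Jacobian | $\sqrt\nu/\delta^3$ | lifted barrier |

- **A characterization of self-concordant barriers.** A $C^3$ Legendre regularizer has bounded bias and a Lipschitz response Jacobian, uniformly over all Euclidean norms, exactly when it is a multiple of a self-concordant barrier (Theorem 4).

- **Barrier parameters from smoothing.** An affine-invariant cost of smoothing bounds the optimal barrier parameter of every convex body from below. The bound is tight up to absolute constants for all polytopes, matrix intervals and $\ell_p$ balls (Theorems 5 and 6). For the $\ell_p^n$ ball, the parameter has order $1+n|1-2/p|^3$.

### 1.2 Related Work

Barrier approximations of bilevel problems were studied by Tsaknakis et al. (2023), who prove the $O(\sqrt\mu)$ bias bound, by Jiang et al. (2024), and by Hong and Grigas (2026). The proxy is that of Kwon et al. (2023), in the barrier form used by Hong and Grigas. For coupled constraints, Jiang et al. (2024) and Kornowski et al. (2024) assume linear independence of the constraints. Barrier proximal maps also serve as smoothings in complementarity problems (Chua and Li, 2013) and differentiable solvers (Arrizabalaga et al., 2026).

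The closest work on optimality is that of Pfrommer et al. (2023) on model predictive control. They prove an $\Omega(1/\delta)$ lower bound and show that a barrier attains this trade-off along some direction. Our bounds cover all directions and determine the dependence on $\nu$. Lasry and Lions (1986) approximate scalar Lipschitz functions with dimension-free gradient Lipschitz constants. Kornowski and Shamir (2022) show that oracle-efficient smoothers cannot do so. Nemirovskii and Semenov (1973) use averaging over symmetries to show that the analogous second-order approximation fails in Hilbert space. Our Lemma 1 is an elementary quantitative relative of their obstruction, and its second part uses the replacement method of Lindeberg (1922).

Lower bounds on barrier parameters are known from polyhedral corners (Nesterov and Nemirovskii, 1994), ranks of homogeneous cones (Güler and Tunçel, 1998), and cross-ratios (Hildebrand, 2013). For the $\ell_p^n$ ball with fixed $p>2$, Bubeck et al. (2018) prove a lower bound $n/\mathrm{polylog}(n)$ for barriers invariant under permutations and sign changes. They conjecture that symmetry is unnecessary. Theorem 6 removes both the symmetry assumption and the logarithms, and gives the sharp dependence on $p$.

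## 2 Problem Formulation and Optimal Smoothing

Let $Y\subset\mathbb R^d$ be a convex body, that is, a compact convex set with nonempty interior. Unmarked norms are Euclidean norms or their operator norms. We write $\|S\|_\infty:=\sup_x\|S(x)\|$.

**Assumption 1 (Objective regularity).** The functions $f,g$ are $C^2$ near $\mathbb R^{d_x}\times Y$ and satisfy the following on that set.

- (A1) Every Hessian block of $f$ and $g$ has norm at most $\ell_1$.
- (A2) $\nabla^2_{yy}g\succeq\rho I$ for some $\rho>0$.
- (A3) $\nabla^2f$ and $\nabla^2g$ are $\ell_2$-Lipschitz.
- (A4) $\|\nabla_yf\|\le\ell_0$ for some $\ell_0>0$.

Put $\kappa:=\ell_1/\rho\ge1$ and $V(x):=\min_{y\in Y}g(x,y)$. In this section, $O(\cdot)$ hides only constants that depend on $\rho,\ell_0,\ell_1,\ell_2$.

### 2.1 Barrier Smoothing

Let $\phi$ be $C^3$ with positive definite Hessian on an open convex set. Its Dikin norm is $\|u\|_y:=\langle\nabla^2\phi(y)u,u\rangle^{1/2}$, with dual norm $\|\cdot\|_{y,*}$. We call $\phi$ *self-concordant* if it tends to $+\infty$ at the boundary and
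$$
|D^3\phi(y)[u,u,u]|\le2\|u\|_y^3 .
$$
It is a *$\nu$-self-concordant barrier* if also $\|\nabla\phi(y)\|_{y,*}^2\le\nu$. The logarithmic barrier for $m$ linear inequalities has $\nu=m$.

Fix such a barrier on $\operatorname{int}Y$. Let $y_\mu^\star(x)$ and $\psi_\mu^\star(x)$ be the minimizer and the minimum of $\psi_\mu(x,y):=g(x,y)+\mu\phi(y)$. Although $\psi_\mu$ has unbounded curvature, these two functions obey global Euclidean estimates.

**Proposition 1 (Global regularity).** *Suppose Assumption 1 holds, and put $\Gamma_\mu:=3\ell_2/\rho+\frac14\sqrt{\rho/\mu}$. For every $\mu>0$:*

*(i) $\|y_\mu^\star-y^\star\|_\infty\le\sqrt{\nu\mu/\rho}$ and $0\le g(x,y_\mu^\star(x))-V(x)\le\nu\mu$;*

*(ii) $\operatorname{Lip}(Dy_\mu^\star)\le\kappa^2\Gamma_\mu$;*

*(iii) $\|\nabla^2\psi_\mu^\star\|_\infty\le2\kappa\ell_1$ and $\operatorname{Lip}(\nabla^2\psi_\mu^\star)\le\rho\kappa^3\Gamma_\mu$.*

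To smooth the outer objective and the lower value, define
$$
C^\star_{\lambda,\mu}(x):=\min_y\bigl\{f(x,y)+\lambda\bigl(\psi_\mu(x,y)-\psi_\mu^\star(x)\bigr)\bigr\},
\qquad
V_\mu:=2\psi^\star_{\mu/2}-\psi^\star_\mu .
$$
The first function is the proxy of Hong and Grigas. The second is a Richardson extrapolation, which cancels the potentially unbounded barrier term in $\psi_\mu^\star$.

**Theorem 1 (Upper bounds).** *Suppose Assumption 1 holds, $\phi$ is a $\nu$-self-concordant barrier for $Y$, and $0<\delta\le1$.*

*(i) For $\mu=\rho\delta^2/\nu$, we have $\|y_\mu^\star-y^\star\|_\infty\le\delta$ and $\operatorname{Lip}(Dy_\mu^\star)=O(\sqrt\nu/\delta)$.*

*(ii) For $\mu=\rho\delta^2/(4\ell_0^2\nu)$ and $\lambda=\max\{2\kappa,\ell_0^2/(\rho\delta)\}$, we have*
$$
\|C^\star_{\lambda,\mu}-F\|_\infty\le\delta,\qquad
\operatorname{Lip}(\nabla C^\star_{\lambda,\mu})=O(1/\delta),\qquad
\operatorname{Lip}(\nabla^2C^\star_{\lambda,\mu})=O(\sqrt\nu/\delta^2).
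$$

*(iii) For $\mu=\delta/\nu$, we have $\|V_\mu-V\|_\infty\le\delta$ and $\operatorname{Lip}(\nabla^2V_\mu)=O(\sqrt{\nu/\delta})$.*

### 2.2 Lower Bounds for Arbitrary Smoothings

All four smoothness orders are already necessary on the instance
$$
Y=[0,1]^n,\qquad g(x,y)=\tfrac12\|y-x\|^2,\qquad f(x,y)=n^{-1/2}\textstyle\sum_iy_i . \tag{2}
$$
Here $\rho=\ell_0=\ell_1=1$ and $\ell_2=0$, and the logarithmic barrier has $\nu=2n$.

**Theorem 2 (Lower bounds).** *Consider (2), and let $0<\delta\le1/128$. The following hold for every $S$ for which the indicated derivative exists.*

*(i) If $\|S-y^\star\|_\infty\le\delta$, then $\operatorname{Lip}(DS)\ge\sqrt n/(18\delta)$.*

*(ii) If $\|S-F\|_\infty\le\delta$, then $\operatorname{Lip}(\nabla S)\ge1/(16\delta)$ and $\operatorname{Lip}(\nabla^2S)\ge\sqrt n/(512\delta^2)$.*

*(iii) If $\|S-V\|_\infty\le\delta$, then $\operatorname{Lip}(\nabla^2S)\ge\sqrt{n/(512\delta)}$.*

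**Remark 1 (A finite multiplier improves the smoothing).** As $\lambda\to\infty$, the proxy tends to the usual surrogate $F_\mu(x):=f(x,y_\mu^\star(x))$, which is not optimal. Replace $f$ in (2) by $\frac12(y_1+n^{-1/2}\sum_iy_i)$. Then $\|F_\mu-F\|_\infty\le\delta\le1/512$ forces $\operatorname{Lip}(\nabla^2F_\mu)\ge2^{-14}n/\delta^2$. Keeping $\lambda$ of order $(\nu\mu)^{-1/2}$ saves a factor of order $\sqrt n$.

### 2.3 Extension to Coupled Constraints

Now let the lower feasible set be $Y(x):=\{y:(x,y)\in\mathcal C\}$, where $\mathcal C$ is a convex body with a $\nu$-self-concordant barrier $\Phi$. Let $\bar Y$ be the projection of $\mathcal C$ onto the $y$-space. Define $y^\star$ and $V$ using $Y(x)$, on a convex set $X$ where $Y(x)\ne\emptyset$.

**Assumption 2 (Calm lower value).** For all $x\in X$ and $(x',y)\in\mathcal C$, we have $g(x,y)\ge V(x)-\Lambda\|x'-x\|$, where $\Lambda>0$.

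This holds with $\Lambda=\Omega/R$ whenever the lower problem is feasible within distance $R$ of $X$ and each $g(x,\cdot)$, $x\in X$, varies by at most $\Omega$ on $\bar Y$. It requires neither linear independence nor a bound on the Lipschitz constant of $y^\star$.

We apply a Moreau regularization by giving the follower a copy $x'$ of the leader's variable. Let $y_{\theta,\mu}(x)$ be the $y$-component of
$$
\arg\min_{(x',y)}\Bigl\{g(x,y)+\frac{\rho}{2\theta^2}\|x'-x\|^2+\mu\Phi(x',y)\Bigr\}. \tag{3}
$$

**Theorem 3 (Coupled constraints).**

*(i) Suppose $g$ satisfies (A1)–(A3) on $\mathbb R^{d_x}\times\bar Y$, Assumption 2 holds, and $0<\delta\le1$. For $\theta=\min\{1,\rho\delta/(2\Lambda)\}$ and $\mu=\rho\delta^2/(4\nu)$,*
$$
\sup_{x\in X}\|y_{\theta,\mu}(x)-y^\star(x)\|\le\delta,\qquad
\operatorname{Lip}(Dy_{\theta,\mu})=O\Bigl(\frac{\sqrt\nu}{\delta}+\frac{\Lambda^2\sqrt\nu}{\delta^3}\Bigr).
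$$

*(ii) For every $n\ge1$ and $0<\delta\le1/9$, there is such an instance with $7n$ linear inequalities, $\rho=\ell_1=\Lambda=1$ and $\ell_2=0$, on which every differentiable $S$ with bias at most $\delta$ on $X$ satisfies $\operatorname{Lip}(DS)\ge\sqrt n/(1458\delta^3)$.*

## 3 Smoothing and Dikin Geometry

For $g=\frac12\|y-x\|^2$, the response is the projection onto $Y$. Barriers are affine invariant, so Proposition 1 holds for this problem in every Euclidean norm. We first show that this property characterizes self-concordant barriers. We then use it to bound their parameters.

### 3.1 A Characterization of Self-concordant Barriers

By a *$C^3$ Legendre regularizer* we mean a $C^3$ function $\phi$ on $\operatorname{int}Y$ with positive definite Hessian and $\|\nabla\phi(y)\|\to\infty$ as $y\to\partial Y$. Entropic regularizers are examples. For $Q\succ0$, let $P_Q$ be the projection onto $Y$ in the norm $\|u\|_Q:=\langle Qu,u\rangle^{1/2}$, and let
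$$
S_Q(x):=\arg\min_y\bigl\{\tfrac12\|y-x\|_Q^2+\phi(y)\bigr\}.
$$
We write $\operatorname{Lip}_Q$ when inputs and outputs are measured in $\|\cdot\|_Q$.

**Theorem 4 (Characterization).** *Every $C^3$ Legendre regularizer of a convex body $Y$ satisfies*
$$
\sup_{Q\succ0}\operatorname{Lip}_Q(DS_Q)=\frac18\sup_{y,\ u\ne0}\frac{|D^3\phi(y)[u,u,u]|}{\|u\|_y^3},
$$
$$
\sup_{Q\succ0,\ x}\|S_Q(x)-P_Q(x)\|_Q^2=\sup_{y\in\operatorname{int}Y,\ w\in Y}\langle\nabla\phi(y),w-y\rangle .
$$
*Both quantities are finite if and only if a positive multiple of $\phi$ is a self-concordant barrier.*

### 3.2 Barrier Parameters

Let $\nu(Y)$ be the infimum of the parameters of all self-concordant barriers for $Y$. For a closed convex set $Z$, let $P_Z$ be the Euclidean projection and $V_Z:=\frac12\operatorname{dist}(\cdot,Z)^2$.

**Definition 1 (Smoothing costs).** With suprema over $\delta>0$ and all invertible affine images $Z$ of $Y$, set
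$$
\sigma_{\rm resp}(Y):=\sup_{Z,\delta}\ \inf_{\|S-P_Z\|_\infty\le\delta}\delta^2\operatorname{Lip}(DS)^2,
\qquad
\sigma_{\rm val}(Y):=\sup_{Z,\delta}\ \inf_{\|S-V_Z\|_\infty\le\delta}\delta\operatorname{Lip}(\nabla^2S)^2 .
$$

The competitor $S$ may depend on both $Z$ and $\delta$, and need not be monotone or convex. Below, $\asymp$ denotes equality up to absolute constant factors.

**Theorem 5 (Smoothing costs bound the barrier parameter).** *Every convex body satisfies*
$$
\nu(Y)\ge\max\{16\,\sigma_{\rm resp}(Y),\ \sigma_{\rm val}(Y)\}.
$$
*For every $d$-dimensional polytope, $\sigma_{\rm resp}\asymp\sigma_{\rm val}\asymp\nu\asymp d$. For the set of symmetric $n\times n$ matrices $W$ with $0\preceq W\preceq I$, all three quantities have order $n$.*

The matrix interval has dimension $n(n+1)/2$, so its smoothing cost follows the barrier parameter rather than the dimension. The order of $\nu$ was already known in these examples. Our last theorem treats the balls $B_p^n:=\{y\in\mathbb R^n:\|y\|_p\le1\}$, which have no corners when $1<p<\infty$.

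**Theorem 6 (The $\ell_p$ ball).** *For all $n\ge1$ and $1\le p\le\infty$,*
$$
\nu(B_p^n)\asymp\sigma_{\rm val}(B_p^n)\asymp1+n\Bigl|1-\frac2p\Bigr|^3 .
$$

Thus every fixed $p\ne2$ requires a parameter linear in $n$. A bounded parameter is possible exactly when $|1-2/p|=O(n^{-1/3})$. By restriction, the lower bound also holds for the $p$-norm cone. The same argument applies to every nonquadratic separable constraint.

**Corollary 1.** *Let $h:\mathbb R\to\mathbb R$ be convex and not a polynomial of degree at most two. There is $c_h>0$ such that every self-concordant barrier for $\{(y,t):t\ge\sum_{i=1}^nh(y_i)\}$ has parameter at least $c_hn$.*

## 4 Discussion

For strongly convex lower problems, barrier constructions attain the optimal worst-case trade-offs between uniform bias and smoothness. For the outer objective, a finite penalty multiplier improves on the barrier surrogate itself.

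These are approximation results. They do not give oracle lower bounds, and they do not relate stationary points of a surrogate to those of $F$. The dependence on the objective constants is not optimized. We also do not know whether $\sigma_{\rm val}(Y)\asymp\nu(Y)$ for every convex body. A positive answer would describe the optimal barrier parameter through a family of convex approximation problems.

## Appendix A. Notation and Standard Facts

We use the finite differences
$$
\Delta_r^2h(a):=h(a+2r)-2h(a+r)+h(a),\qquad \Delta_r^3h(a):=\Delta_r^2h(a+r)-\Delta_r^2h(a).
$$
They satisfy $|\Delta_r^2h|\le r^2\operatorname{Lip}(h')$ and $|\Delta_r^3h|\le r^3\operatorname{Lip}(h'')$.

Facts (S1)–(S5) are in Nesterov and Nemirovskii (1994).

- (S1) A symmetric trilinear form on a Euclidean space attains its norm on the diagonal.
- (S2) A $\nu$-self-concordant barrier for $Y$ satisfies $\langle\nabla\phi(y),w-y\rangle\le\nu$ for all $w\in Y$.
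- (S3) If the self-concordance inequality holds on $[y,y']$ and $t:=\|y'-y\|_y<1$, then $\nabla^2\phi(y')\preceq(1-t)^{-2}\nabla^2\phi(y)$.
- (S4) Invertible affine substitutions and restrictions to affine subspaces meeting the domain preserve barriers and do not increase their parameters. Parameters add under sums and are always at least $1$. A Euclidean ball has a barrier with parameter $1$.
- (S5) The conjugate of a self-concordant function has an open domain and is self-concordant. The two Hessians are inverse to each other at corresponding points.
- (S6) Every convex body in $\mathbb R^d$ has $\nu(Y)\le d$ (Lee and Yue, 2021).
- (S7) If differentiable convex functions converge pointwise to a differentiable function on an open convex set, then their gradients converge pointwise (Rockafellar, 1970, Theorem 25.7).

## Appendix B. Proofs for Section 2

### B.1 Proof of Proposition 1

**Bias.** Fix $x$ and write $y=y_\mu^\star(x)$. Optimality and (S2) give
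$$
\langle\nabla_yg(x,y),y-y^\star\rangle=\mu\langle\nabla\phi(y),y^\star-y\rangle\le\nu\mu .
$$
The value bound follows by convexity. Since $\langle\nabla_yg(x,y^\star),y-y^\star\rangle\ge0$, strong convexity gives
$$
\rho\|y-y^\star\|^2\le\mu\langle\nabla\phi(y),y^\star-y\rangle\le\nu\mu . \tag{4}
$$

**An estimate in two norms.** Let $M:=\nabla^2_{yy}\psi_\mu(x,y)$ and $w=M^{-1}a$. Then
$$
\rho\|w\|^2+\mu\|w\|_y^2\le\langle a,w\rangle\le\|a\|\|w\|.
$$
Since $\|a\|t-\rho t^2\le\|a\|^2/(4\rho)$ for all $t$, we obtain
$$
\|M^{-1}a\|\le\frac{\|a\|}{\rho},\qquad \|M^{-1}a\|_y\le\frac{\|a\|}{2\sqrt{\rho\mu}} . \tag{5}
$$
By the implicit function theorem, $y_\mu^\star$ is $C^1$ with Jacobian $J=-M^{-1}\nabla^2_{yx}g$. For a unit vector $u$, put $\hat u:=(u,Ju)$. Then (5) gives
$$
\|Ju\|\le\kappa,\qquad\|\hat u\|\le\sqrt2\kappa,\qquad\|Ju\|_y\le\frac{\ell_1}{2\sqrt{\rho\mu}} . \tag{6}
$$

**Differentiation along a line.** Let $\mathcal H$ be the joint Hessian of $\psi_\mu$ at $(x,y)$. The formula for $J$ and the identity $\nabla\psi_\mu^\star=\nabla_xg(x,y)$ give
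$$
\mathcal H[\hat u,(0,w)]=0\quad\text{for all }w,\qquad \nabla^2\psi_\mu^\star[u,u]=\mathcal H[\hat u,\hat u]. \tag{7}
$$
They also give $\|\nabla^2\psi_\mu^\star\|=\|\nabla^2_{xx}g+\nabla^2_{xy}g\,J\|\le2\kappa\ell_1$.

Move $x$ along a line with unit velocity $h$. Then $\mathcal H$ and $J$ are locally Lipschitz in time, so it suffices to bound their derivatives almost everywhere. By (A3) and (S1),
$$
|\dot{\mathcal H}[\xi,\zeta]|\le\ell_2\|\hat h\|\|\xi\|\|\zeta\|+2\mu\|Jh\|_y\|\xi_y\|_y\|\zeta_y\|_y ,
$$
where $\xi_y,\zeta_y$ are the $y$-components of $\xi,\zeta$.

Differentiate the first identity in (7), and then set $w=M^{-1}a$ with $\|a\|=1$. By (5) and (6),
$$
|\langle\dot Ju,a\rangle|=|\dot{\mathcal H}[\hat u,(0,M^{-1}a)]|\le\frac{2\kappa^2\ell_2}{\rho}+\frac{\ell_1^2}{4\rho^{3/2}\sqrt\mu}\le\kappa^2\Gamma_\mu .
$$
When the second identity is differentiated, the terms containing $(0,\dot Ju)$ vanish by the first. The remaining term satisfies
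$$
|\dot{\mathcal H}[\hat u,\hat u]|\le2\sqrt2\kappa^3\ell_2+\frac{\ell_1^3}{4\rho^{3/2}\sqrt\mu}\le\rho\kappa^3\Gamma_\mu .\qquad\square
$$

### B.2 Proof of Theorem 1

**(i) Response.** Substitute the stated $\mu$ into Proposition 1.

**(ii) Outer objective.** Strong convexity gives $\psi_\mu(x,y)-\psi_\mu^\star(x)\ge\frac\rho2\|y-y_\mu^\star(x)\|^2$. Together with (A4), this implies
$$
F_\mu-\frac{\ell_0^2}{2\lambda\rho}\le C^\star_{\lambda,\mu}\le F_\mu .
$$
Also $|F_\mu-F|\le\ell_0\sqrt{\nu\mu/\rho}$. Each of the two errors is at most $\delta/2$.

The proxy is $\lambda$ times the difference of the barrier value functions of $g+f/\lambda$ and $g$. Since $\lambda\ge2\kappa$, the first of these objectives satisfies (A1)–(A3) with constants $2\ell_1,\rho/2,2\ell_2$. Proposition 1(iii) therefore bounds the Hessian of the proxy by $O(\lambda)$, and its Lipschitz constant by $O(\lambda(1+\mu^{-1/2}))$. These are the claimed orders.

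**(iii) Lower value.** We have $2\psi^\star_{\mu/2}=\min_y(g+\psi_\mu)\ge V+\psi_\mu^\star$. Evaluating $g+\psi_\mu$ at $y_\mu^\star$ gives the upper bound $V+\nu\mu+\psi_\mu^\star$. With Proposition 1(iii), this yields
$$
0\le V_\mu-V\le\nu\mu,\qquad\operatorname{Lip}(\nabla^2V_\mu)\le\rho\kappa^3(2\Gamma_{\mu/2}+\Gamma_\mu). \tag{8}
$$
Take $\mu=\delta/\nu$. $\square$

### B.3 Two Direct-sum Inequalities

**Lemma 1.** *Let $h$ be a real function, $a\in\mathbb R$ and $r>0$.*

*(i) Let $S:[a,a+2r]^n\to\mathbb R^n$ have a $K$-Lipschitz Jacobian. If $\|S(x)-(h(x_i))_{i\le n}\|\le\delta$ on $\{a,a+r,a+2r\}^n$, then*
$$
|\Delta_r^2h(a)|\le Kr^2+\frac{9\delta}{2\sqrt n}.
$$

*(ii) Let $S:[a,a+3r]^n\to\mathbb R$ have a $K$-Lipschitz Hessian. If $|S(x)-\sum_ih(x_i)|\le\delta$ on $\{a,a+r,a+2r,a+3r\}^n$, then*
$$
|\Delta_r^3h(a)|\le Kr^3+\frac{8\delta}{n}.
$$

*Proof.* **(i)** Put $e_i(x):=S_i(x)-h(x_i)$. For some $i$, the mean of $e_i^2$ over the grid is at most $\delta^2/n$. Hence some three-point grid line in coordinate direction $i$ has $\sum e_i^2\le3\delta^2/n$. By Cauchy–Schwarz, the second difference of $e_i$ on that line is at most $\sqrt{18}\,\delta/\sqrt n$ in absolute value. That of $S_i$ is at most $Kr^2$. Finally, $\sqrt{18}<9/2$.

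**(ii)** Let $\mathsf P_0$ put masses $\frac14,\frac34$ at $a,a+2r$, and let $\mathsf P_1$ put masses $\frac34,\frac14$ at $a+r,a+3r$. Every function $u$ satisfies
$$
\mathbb E_{\mathsf P_1}u-\mathbb E_{\mathsf P_0}u=\tfrac14\Delta_r^3u(a).
$$
Pass from $\mathsf P_0^{\otimes n}$ to $\mathsf P_1^{\otimes n}$ one coordinate at a time. Conditioning on the other coordinates shows that each replacement changes $\mathbb ES$ by at most $Kr^3/4$. The expectation of $\sum_ih(x_i)$ changes by exactly $n\Delta_r^3h(a)/4$ in total. Hence $n|\Delta_r^3h(a)|/4\le nKr^3/4+2\delta$. $\square$

### B.4 Proof of Theorem 2 and Remark 1

Let $\pi$ be the projection of $\mathbb R$ onto $[0,1]$. In each step, $K$ is the Lipschitz constant in question, and we use Lemma 1 with $a=-r$.

**(i) Response.** Here $y^\star(x)=(\pi(x_i))_i$. Take $r=9\delta/\sqrt n\le1$. Since $\Delta_r^2\pi(-r)=r$, Lemma 1(i) gives $r\le Kr^2+r/2$. Thus $K\ge1/(2r)$.

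**(ii) Outer objective.** Here $F(x)=n^{-1/2}\sum_i\pi(x_i)$. Take $r=16\delta/\sqrt n\le\frac12$. Since $\Delta_r^3\pi(-r)=-r$, Lemma 1(ii) gives $K\ge1/(2\sqrt n\,r^2)$, which is the Hessian bound.

For the gradient bound, note that $F(s\mathbf 1/\sqrt n)=\max\{s,0\}$ for $s\le1$. The second difference at $s=-8\delta,0,8\delta$ gives $8\delta\le64K\delta^2+4\delta$.

**(iii) Lower value.** Here $V(x)=\sum_iv(x_i)$ with $v(t)=\frac12(t-\pi(t))^2$. Take $r=\sqrt{32\delta/n}\le\frac12$. Since $\Delta_r^3v(-r)=-r^2/2$, Lemma 1(ii) gives $K\ge1/(4r)$.

**Remark 1.** For the logarithmic barrier, all coordinates of $y_\mu^\star(0)$ equal the number $t\in(0,1)$ with $t=\mu/t-\mu/(1-t)$. The bias at $x=0$ forces $t\le2\delta/\sqrt n\le\frac13$. Therefore $t\ge\mu/(2t)$, and $\mu\le8\delta^2/n$.

By Proposition 1(i), the one-dimensional barrier response is then within $4\delta/\sqrt n\le1/128$ of $\pi$. Along the first coordinate axis, $F_\mu$ is a constant plus this response times a factor of at least $\frac12$. Theorem 2(ii) in dimension one gives the claim. $\square$

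### B.5 Proof of Theorem 3

**The sufficient condition for Assumption 2.** Let $(x',y)\in\mathcal C$ with $t:=\|x'-x\|>0$. Choose $y''\in Y(x-R(x'-x)/t)$. By convexity, $(Ry+ty'')/(R+t)\in Y(x)$. Hence $V(x)\le g(x,y)+t\Omega/R$.

**(i) Smoothness.** In the variables $\xi=x/\theta$ and $\xi'=x'/\theta$, problem (3) is the barrier problem for
$$
\tilde g\bigl(\xi,(\xi',y)\bigr):=g(\theta\xi,y)+\tfrac\rho2\|\xi'-\xi\|^2
$$
on a fixed convex body. Since $\theta\le1$, this objective satisfies (A1)–(A3) with constants $2\ell_1,\rho,\ell_2$. Proposition 1(ii) gives $\operatorname{Lip}(Dy_{\theta,\mu})\le4\kappa^2\Gamma_\mu/\theta^2$, which has the stated order.

**(i) Bias.** Fix $x\in X$. By Assumption 2, the point $(x,y^\star)$ minimizes $g(x,y)+\Lambda\|x'-x\|$ over $(x',y)\in\mathcal C$. This function remains convex after subtracting $\frac\rho2\|y\|^2$. Therefore
$$
g(x,y)+\Lambda\|x'-x\|\ge V(x)+\tfrac\rho2\|y-y^\star\|^2\quad\text{on }\mathcal C .
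$$
The minimum of $\tilde g$ is at most $V(x)$. By Proposition 1(i), the solution of (3) thus satisfies
$$
g(x,y)+\frac\rho{2\theta^2}\|x'-x\|^2\le V(x)+\nu\mu.
$$
Subtracting and maximizing over $\|x'-x\|$ gives
$$
\|y-y^\star\|^2\le\frac{2\nu\mu}{\rho}+\frac{\Lambda^2\theta^2}{\rho^2}\le\delta^2 .
$$

**(ii) Lower bound.** Put $b=n^{-1/2}$, $\epsilon=9\delta\le1$, $r=b\epsilon^2$ and $X=[-r,r]^n$. The lower variable is $y=(u,w)\in\mathbb R^{2n}$, and $g=\frac12\|u+b\mathbf 1\|^2+\frac12\|w\|^2$. Define $\mathcal C$ by
$$
|x_i|\le2,\qquad0\le u_i\le2,\qquad|w_i|\le2,\qquad u_i+\epsilon w_i\ge x_i .
$$
For $x\in X$, let $s_i:=\max\{x_i,0\}/\epsilon^2\in[0,b]$. The point $(u,w)=(0,\epsilon s)$ is feasible at $x$. For every $(x',u,w)\in\mathcal C$, convexity gives
$$
g(u,w)-g(0,\epsilon s)\ge\sum_i\bigl[bu_i+s_i(\epsilon w_i-x_i)\bigr]\ge\langle s,x'-x\rangle .
$$
Taking $x'=x$ shows that $y^\star(x)=(0,\epsilon s)$. Since $\|s\|\le1$, Assumption 2 holds with $\Lambda=1$.

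Apply Lemma 1(i) to the $w$-components of $S$, with $h(t)=\max\{t,0\}/\epsilon$ and $a=-r$. It gives $b\epsilon\le Kr^2+b\epsilon/2$. Hence $K\ge\sqrt n/(2\epsilon^3)$. $\square$

## Appendix C. Proofs for Section 3

### C.1 Proof of Theorem 4

The function $\frac12\|y\|_Q^2+\phi(y)$ is of Legendre type and has bounded domain. Its gradient is therefore a bijection from $\operatorname{int}Y$ onto $\mathbb R^d$ (Rockafellar, 1970, Theorem 26.5). Thus $S_Q$ is the $C^2$ inverse of $y\mapsto y+Q^{-1}\nabla\phi(y)$.

**Smoothness identity.** Use coordinates in which $Q=I$, and write $y=S_Q(x)$. Then $J:=DS_Q(x)=(I+\nabla^2\phi(y))^{-1}$, and
$$
\langle D^2S_Q(x)[u,v],w\rangle=-D^3\phi(y)[Ju,Jv,Jw].
$$
As in (5), $\|Ju\|_y\le\|u\|/2$. With (S1), this proves "$\le$". Conversely, given $y$, choose $Q=\nabla^2\phi(y)$ and $x=y+Q^{-1}\nabla\phi(y)$. Then $J=I/2$ and $\|\cdot\|_Q=\|\cdot\|_y$, which proves "$\ge$".

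**Bias identity.** The first inequality in (4) does not use self-concordance, and it proves "$\le$". Conversely, let $a=\nabla\phi(y)$ and $e=w-y$, where $w\in Y$ and $\langle a,e\rangle>0$. The matrix
$$
Q=\frac{aa^\top}{\langle a,e\rangle}+I-\frac{ee^\top}{\|e\|^2}
$$
is positive definite and satisfies $Qe=a$. Hence $S_Q(w)=y$ and $P_Q(w)=w$. The squared bias at $w$ is $\langle a,e\rangle$.

**Equivalence.** For a multiple of a self-concordant barrier, both quantities are finite by definition and (S2).

Conversely, suppose both are finite. Rescale $\phi$ so that the self-concordance inequality holds, and let $\beta<\infty$ be the second quantity after rescaling. By (S3), $\nabla\phi$ stays bounded along any segment from $y$ whose length in $\|\cdot\|_y$ is less than one. Such a segment cannot reach $\partial Y$. Thus $Y$ contains the unit Dikin ellipsoid at $y$, and $\|\nabla\phi(y)\|_{y,*}\le\beta$.

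For $w\in\partial Y$, the same containment gives
$$
\frac{d^2}{ds^2}\phi(y+s(w-y))\ge(1-s)^{-2},\qquad0\le s<1 .
$$
So $\phi\to+\infty$ along this segment. The lower semicontinuous closure of $\phi$ is therefore $+\infty$ on $\partial Y$ (Rockafellar, 1970, Theorem 7.5). Hence $\phi$ is a $\beta^2$-self-concordant barrier. $\square$

### C.2 A Transfer Lemma

**Lemma 2.** *Let $Z_j$ be invertible affine images of a convex body $Y\subset\mathbb R^d$. Let $\iota_j:\mathbb R^n\to\mathbb R^d$ be affine isometric embeddings, and let $c_j\in\mathbb R$. Suppose that*
$$
V_{Z_j}(\iota_jx)-c_j\longrightarrow\sum_{i=1}^nv(x_i)\qquad\text{for all }x\in\mathcal I^n,
$$
*where $v$ is differentiable on an open interval $\mathcal I\supset[a,a+3r]$. Then, with $\omega:=|\Delta_r^3v(a)|/r^2$,*
$$
\sigma_{\rm val}(Y)\ge\frac{n\omega^3}{64},\qquad\sigma_{\rm resp}(Y)\ge\frac{n\omega^4}{324}.
$$

*Proof.* We may assume $\omega>0$. The grids in Lemma 1 are finite, so the $o(1)$ terms below do not depend on $S$.

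**Value.** Set $\delta=n\omega r^2/16$, and let $\|S-V_{Z_j}\|_\infty\le\delta$. On the grid, $S\circ\iota_j-c_j$ is within $\delta+o(1)$ of $\sum_iv(x_i)$. Lemma 1(ii) gives $\operatorname{Lip}(\nabla^2S)\ge\omega/(2r)-o(1)$. The first bound follows as $j\to\infty$.

**Response.** Since $\Delta_r^3v(a)=\int_0^r\Delta_r^2v'(a+s)\,ds$, some $a'\in[a,a+r]$ has $|\Delta_r^2v'(a')|\ge\omega r$. Set $\delta=\omega r\sqrt n/9$, and let $\|S-P_{Z_j}\|_\infty\le\delta$.

Let $U_j$ be the linear part of $\iota_j$. By (S7) and the identity $\nabla V_Z=\mathrm{id}-P_Z$, the map $x\mapsto U_j^\top(\iota_jx-S(\iota_jx))$ is within $\delta+o(1)$ of $(v'(x_i))_i$ on the grid based at $a'$. Its Jacobian has Lipschitz constant at most $\operatorname{Lip}(DS)$. Lemma 1(i) gives $\operatorname{Lip}(DS)\ge\omega/(2r)-o(1)$, and the second bound follows. $\square$

### C.3 Proof of Theorem 5

**General bound.** A $\nu$-self-concordant barrier for $Y$ gives one for every invertible affine image $Z$. Take $g=\frac12\|y-x\|^2$, so that $\rho=\kappa=1$ and $\Gamma_\mu=1/(4\sqrt\mu)$. Proposition 1 with $\mu=\delta^2/\nu$ gives $\sigma_{\rm resp}\le\nu/16$. By (8),
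$$
\|V_\mu-V_Z\|_\infty\le\nu\mu,\qquad\operatorname{Lip}(\nabla^2V_\mu)\le\frac{2\sqrt2+1}{4\sqrt\mu}\le\frac1{\sqrt\mu}.
$$
Taking $\mu=\delta/\nu$ gives $\sigma_{\rm val}\le\nu$.

**Polytopes.** Choose faces $G_0\subset\dots\subset G_d=Y$ with $\dim G_k=k$. Choose $b_0\in G_0$ and $b_k\in G_k\setminus G_{k-1}$. For $1\le k\le d$, let $l_k$ be an affine function that is nonnegative on $Y$, vanishes in $Y$ exactly on $G_{k-1}$, and has $l_k(b_k)=1$.

Then $l_k(b_i)=0$ for $k>i$. Hence the affine map $A_R(y):=(R^kl_k(y))_{k\le d}$ is invertible for $R>0$, and
$$
A_R(Y)\subset\mathbb R_+^d,\qquad A_R(b_0)=0,\qquad R^{-i}A_R(b_i)\to e_i\quad(R\to\infty),
$$
where $e_i$ is the $i$-th unit vector. For $z\in\mathbb R^d_+$, the point $\sum_iz_iR^{-i}A_R(b_i)$ lies in $A_R(Y)$ for large $R$, by convexity, and tends to $z$. Consequently,
$$
V_{A_R(Y)}(x)\to\sum_i\tfrac12\min\{x_i,0\}^2 .
$$
Lemma 2 applies with $n=d$, $a=-1$, $r=1$ and $\omega=\frac12$. The general bound and (S6) give the matching upper bounds.

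**Matrix interval.** Use the Frobenius norm. For a diagonal matrix, $V_Y(\operatorname{Diag}x)=\sum_i\frac12\operatorname{dist}(x_i,[0,1])^2$. Lemma 2 applies with $a=-\frac12$, $r=\frac12$ and $\omega=\frac12$. The standard barrier $-\log\det W-\log\det(I-W)$ has parameter at most $2n$. $\square$

### C.4 Proof of Theorem 6: Lower Bound

The cases $p=1,\infty$ are polytopes, so let $1<p<\infty$. On the first coordinate axis, $V_{B_p^n}(te_1)=\frac12\max\{|t|-1,0\}^2$. Lemma 2 in dimension one, with $a=-1$ and $r=1$, gives $\sigma_{\rm val}\ge1/512$. It remains to obtain the term linear in $n$, for $n\ge2$.

**A separable limit.** For $\eta>0$, consider the affine image
$$
Z_\eta:=\{(z,s)\in\mathbb R^{n-1}\times\mathbb R:\ \eta\|z\|_p^p+|1-s|^p\le1\}
$$
of $B_p^n$. We have
$$
V_{Z_\eta}(x,-1/\eta)-\frac1{2\eta^2}=\min_{(z,s)\in Z_\eta}\Bigl\{\frac12\|z-x\|^2+\frac s\eta+\frac{s^2}2\Bigr\}. \tag{9}
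$$
The inequality $|1-s|^p\ge1-ps$ shows that $s/\eta\ge\|z\|_p^p/p$ on $Z_\eta$. Conversely, for fixed $z$ and small $\eta$, the value
$$
s=1-(1-\eta\|z\|_p^p)^{1/p}=\eta\|z\|_p^p/p+O(\eta^2)
$$
is feasible. Thus, as $\eta\downarrow0$, (9) tends to $\sum_{i<n}v(x_i)$, where
$$
v(t):=\min_{z\in\mathbb R}\Bigl\{\frac12(z-t)^2+\frac{|z|^p}{p}\Bigr\}.
$$

**The third difference.** The function $v$ is even and $C^1$, with $v(0)=0$. For $t>0$, the minimizer $z=z(t)$ solves $z+z^{p-1}=t$, and $v'(t)=t-z$. Hence
$$
tv'(t)-2v(t)=z(t-z)-\frac2pz^p=\Bigl(1-\frac2p\Bigr)z^p .
$$
The left side equals $t^3(v(t)/t^2)'$. Since $z(t)\ge1$ for $t\ge2$, integration gives
$$
|\Delta_2^3v(-2)|=|v(4)-4v(2)|=16\Bigl|1-\frac2p\Bigr|\int_2^4\frac{z(t)^p}{t^3}\,dt\ge\frac32\Bigl|1-\frac2p\Bigr| .
$$
Lemma 2 therefore applies in dimension $n-1$ with $\omega\ge\frac38|1-2/p|$. With Theorem 5,
$$
\nu(B_p^n)\ge\sigma_{\rm val}(B_p^n)\ge\frac{n-1}{1214}\Bigl|1-\frac2p\Bigr|^3 .\qquad\square
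$$

### C.5 Proof of Theorem 6: Upper Bound

All implied constants in this subsection are absolute. Let $1/p+1/q=1$ and $\epsilon:=|q-2|$. Let $\epsilon_0\le\frac12$ be a small absolute constant, fixed below.

If $\epsilon>\epsilon_0$, then $|1-2/p|=|1-2/q|$ is bounded below, and (S6) suffices. If $\epsilon=0$, use (S4). We may therefore assume $0<\epsilon\le\epsilon_0$, in which case $|1-2/p|\asymp\epsilon$. We construct a barrier with parameter $O(1+n\epsilon^3)$ through its conjugate.

**Construction.** Fix an even $C^\infty$ function $\chi\ge\frac12$ with $\chi(x)=|x|$ for $|x|\ge1$. Define
$$
k(v):=\frac{v^2}{q}\bigl(\epsilon\chi(v/\epsilon)\bigr)^{q-2}.
$$
Then $k$ is smooth and nonnegative, and $k(v)=|v|^q/q$ for $|v|\ge\epsilon$. We can also write
$$
k(v)=cv^2+\epsilon^3e(v/\epsilon),\qquad c:=\frac{\epsilon^{q-2}}q,\qquad e(x):=cx^2\,\frac{\chi(x)^{q-2}-1}{\epsilon}. \tag{10}
$$
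Here $c\in[\frac14,1]$, because $\epsilon^{\pm\epsilon}\in[0.69,1.45]$ and $q\in[\frac32,\frac52]$. Since $\chi^{q-2}=\exp(\pm\epsilon\log\chi)$, the function $e$ and its first three derivatives are $O(1)$ on $[-1,1]$.

For a large absolute constant $A\ge1$, put $N:=A(1+n\epsilon^3)$ and
$$
\Psi(u,\tau):=\sum_{i=1}^nk(\tau^{-1/p}u_i)-N\log\tau,\qquad u\in\mathbb R^n,\ \tau>0 .
$$
This function tends to $+\infty$ as $\tau\downarrow0$.

**Coordinates along a line.** Every direction at $(u,\tau)$ can be written uniquely as $(\theta u+\tau^{1/p}w,\ \theta\tau)$. Put $v_i:=\tau^{-1/p}u_i$ and $\lambda:=1+s\theta$. At time $s$ along this direction, the $i$-th summand of $\Psi$ is
$$
T_i(s)=k\bigl(\lambda^{1/q}(v_i+sw_i/\lambda)\bigr).
$$
All derivatives in $s$ below are taken at $s=0$.

**Coordinates with $|v_i|>\epsilon$.** By homogeneity, $T_i(s)=\lambda k(v_i+sw_i/\lambda)$ near $s=0$. Taylor expansion gives
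$$
T_i''=k''(v_i)w_i^2,\qquad T_i'''=k'''(v_i)w_i^3-3\theta k''(v_i)w_i^2 .
$$
Moreover,
$$
\frac{|k'''(v_i)|}{k''(v_i)^{3/2}}=\frac{\epsilon\,|v_i|^{-q/2}}{\sqrt{q-1}}\le\sqrt2\,\epsilon^{1-q/2}=O(1).
$$
With $\alpha_i:=\sqrt{k''(v_i)}\,|w_i|$, we obtain
$$
T_i''=\alpha_i^2,\qquad T_i'''=O(\alpha_i^3+|\theta|\alpha_i^2). \tag{11}
$$

**Coordinates with $|v_i|\le\epsilon$.** Put $\alpha_i:=|w_i|$ and $\gamma:=2/q-1$, so that $|\gamma|\le\epsilon$. The quadratic term in (10) contributes
$$
c\bigl(\lambda^{1+\gamma}v_i^2+2\lambda^\gamma sv_iw_i+\lambda^{\gamma-1}s^2w_i^2\bigr)
$$
to $T_i(s)$. Its second and third derivatives are, respectively,
$$
2c\alpha_i^2+O(\epsilon^2|\theta|\alpha_i+\epsilon^3\theta^2),\qquad O(|\theta|\alpha_i^2+\epsilon^2\theta^2\alpha_i+\epsilon^3|\theta|^3).
$$
For $1\le j\le3$, the argument of $e$ has $j$-th derivative $O((|\theta|+\alpha_i/\epsilon)^j)$. By the chain rule, the second term in (10) thus contributes $O(\epsilon^3(|\theta|+\alpha_i/\epsilon)^j)$ to the $j$-th derivative of $T_i$. Using
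$$
\epsilon^2|\theta|\alpha_i\le\epsilon\alpha_i^2+\epsilon^3\theta^2,\qquad\epsilon^2\theta^2\alpha_i\le\alpha_i^3+\epsilon^3|\theta|^3,
$$
we conclude that
$$
T_i''=(2c+O(\epsilon))\alpha_i^2+O(\epsilon^3\theta^2),\qquad T_i'''=O(\alpha_i^3+|\theta|\alpha_i^2+\epsilon^3|\theta|^3). \tag{12}
$$

**Self-concordance.** The logarithmic term has second derivative $N\theta^2$ and third derivative $-2N\theta^3$. Let
$$
E:=\Bigl(\sum_i\alpha_i^2+N\theta^2\Bigr)^{1/2},
$$
which is positive for every nonzero direction. Choose $\epsilon_0$ so small that the coefficient $2c+O(\epsilon)$ in (12) lies in $[\frac14,3]$. Choose $A$ so large that the terms $O(\epsilon^3\theta^2)$ sum to at most $N\theta^2/2$ in absolute value. Then (11) and (12) give
$$
\tfrac14E^2\le\Psi''\le3E^2,\qquad|\Psi'''|=O(E^3). \tag{13}
$$
For the last bound we used $\sum_i\alpha_i^3\le E^3$, $|\theta|\le E$ and $n\epsilon^3\le N$. Hence $L\Psi$ is self-concordant for some absolute constant $L$.

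**The barrier and its domain.** By (S5), the function
$$
\phi(z,t):=(L\Psi)^*(Lz,-Lt)=L\sup_{u,\ \tau>0}\{\langle u,z\rangle-\tau t-\Psi(u,\tau)\}
$$
is self-concordant on its domain. The difference $k(v)-|v|^q/q$ is bounded, and
$$
\sup_{u\in\mathbb R}\Bigl\{uz-\frac{|\tau^{-1/p}u|^q}{q}\Bigr\}=\frac{\tau|z|^p}{p}.
$$
So $\phi(z,t)$ is finite exactly when $\sup_{\tau>0}\{N\log\tau-\tau(t-\|z\|_p^p/p)\}$ is finite. Its domain is therefore $\{t>\|z\|_p^p/p\}$.

**The parameter.** Let $\xi=(u,\tau)$ be the maximizer defining $\phi(z,t)$. By (S5), the squared dual Dikin norm of $\nabla\phi(z,t)$ equals $L\,D^2\Psi(\xi)[\xi,\xi]$. The direction $\xi$ corresponds to $\theta=1$ and $w=0$, so (13) bounds this quantity by $3LN$.

Restricting $\phi$ to $t=1/p$ gives a barrier for $B_p^n$ with parameter at most $3LN=O(1+n\epsilon^3)$. Together with Appendix C.4 and Theorem 5, this proves Theorem 6. $\square$

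### C.6 Proof of Corollary 1

Let $v(t):=\min_z\{\frac12(z-t)^2+h(z)\}$, which is $C^1$. Its minimizer is $t-v'(t)=(\mathrm{id}+\partial h)^{-1}(t)$, and this map is onto $\mathbb R$. If $v$ were a polynomial of degree at most two, then $\partial h$ would be affine, contrary to the hypothesis. Hence $\omega:=|\Delta_r^3v(a)|/r^2>0$ for some $a,r$ that depend only on $h$.

Fix a bounded open interval $\mathcal I\supset[a,a+3r]$. For $x\in\mathcal I^n$, the minimizers of $\frac12\|y-x\|^2+t$ over the epigraph form a bounded set. Let $Y$ be the intersection of the epigraph with a Euclidean ball containing this set in its interior. By (S4), a barrier with parameter $\nu$ for the epigraph gives $\nu(Y)\le\nu+1\le2\nu$.

For $Z_\eta:=\{(y,\eta t):(y,t)\in Y\}$ and $x\in\mathcal I^n$,
$$
V_{Z_\eta}(x,-1/\eta)-\frac1{2\eta^2}=\min_{(y,t)\in Y}\Bigl\{\frac12\|y-x\|^2+t+\frac{\eta^2t^2}2\Bigr\}\longrightarrow\sum_{i=1}^nv(x_i)
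$$
as $\eta\downarrow0$. Lemma 2 and Theorem 5 give $\nu\ge n\omega^3/128$. $\square$
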